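\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Sing}{\operatorname{Sing}}
\newcommand{\Disc}{\operatorname{Disc}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\dz}[1]{|#1|_{\Z}}
\begin{document}

\begin{center}
{\bf OPTIMAL CONTROLS OF LINEAR IMPLICIT SWEEPING PROCESSES\\ CAN BE DISCONTINUOUS ON ANY CANTOR SET}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
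\end{center}

{\small\noindent{\sc Abstract.} This paper concerns the regularity of optimal controls for implicit sweeping processes over polyhedra. We construct one problem on $[0,1]$ with a linear perturbation, a linear terminal cost, a fixed polyhedral cone, a box of controls, and rational coefficients, which has the following property. Every closed set $K\subset[0,1]$ containing $0$ and $1$ is, for a suitable initial state, the set of times at which the unique optimal process touches a designated face. The optimal control is essentially discontinuous on the boundary of $K$ in $[0,1]$, so its discontinuities can have measure arbitrarily close to one. In the opposite direction, a solvable problem with continuous subanalytic data and a compact control set always has an optimal control that is analytic on an open dense set. We also construct one polynomial system $\dot x=f(x)+ug$, $|u|\le1$, in which every closed nowhere dense subset of $[0,1]$ is exactly the set of essential discontinuities of the only control joining two suitable states. Hence the exceptional set in Sussmann's weak regularity theorem of 1986 cannot be required to be countable or to have measure zero.\par}

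\section{Introduction and Problem Formulation}\label{sec:intro}

Moreau's sweeping process \cite{Moreau} describes a point that is pushed along by a moving convex set. In its \emph{implicit} version, developed by Adly and Haddad \cite{AH} for quasistatic contact problems, the constraint acts on a combination of the velocity and the state. Jourani and Vilches \cite{JV} rewrote such processes as ordinary differential equations. Their optimal control was recently addressed by Dang, Mordukhovich, and Nguyen \cite{DMN}, whose problem $(P)$ is our framework:
\begin{equation}\label{cost}
J[x,u]:=\varphi(x(T))+\int_0^T\ell\big(t,x(t),u(t),\dot x(t)\big)\,dt\longrightarrow\min
\end{equation}
over absolutely continuous arcs $x(\cdot)$ in $\R^n$ with $x(0)=x_0$ and measurable controls $u(\cdot)$ satisfying
\begin{equation}\label{dyn}
\dot x(t)\in f\big(t,x(t),u(t)\big)-N\big(C(t);A\dot x(t)+h(t,x(t))\big),\qquad u(t)\in U\subset\R^d\quad\text{a.e.}
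\end{equation}
Here $N$ is the normal cone of convex analysis, $w:=A\dot x+h(t,x)$ is called the \emph{contact point}, and
\begin{equation}\label{poly}
C(t):=\big\{w\in\R^n\;\big|\;\langle x_*^j,w\rangle\le c_j(t),\ j=1,\ldots,s\big\}.
\end{equation}

The necessary conditions in \cite[Theorem~6.3]{DMN} are stated under two hypotheses on the unknown minimizer. The optimal control must have bounded variation, as in the explicit case treated in \cite{CMN}. In addition, the contact point must reach the boundary once and keep the same active faces afterwards. This raises the question of how much regularity optimality itself provides when the data are as good as possible.

The known results leave a wide gap. Without optimization, continuous piecewise affine systems and several related classes switch only finitely often in finite time \cite{Su82,HanPang,Shen}. Optimal controls can switch infinitely often. This was discovered by Fuller \cite{Fuller} and can be stable \cite{Kupka,ZB} and even chaotic \cite{ZLH}, but in these examples each trajectory has countably many switchings. For \emph{generic} single-input control-affine systems, time-optimal controls are smooth outside a countable set \cite{BS}; see \cite{AM} for recent conditions ensuring finitely many switchings. Much worse controls occur if the irregularity is built into the data, through $C^\infty$ vector fields \cite{Su86} or a specially shaped convex control set \cite{Silin}. For arbitrary real analytic systems
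\begin{equation}\label{affine}
\dot x=f(x)+u\,g(x),\qquad|u|\le1,
\end{equation}
Sussmann \cite{Su86} proved that any transfer achieved by a measurable control is also achieved by a control that is analytic on an open dense set. He observed that such a set may have very small measure and left open how much more regularity holds in general. We know of no earlier problem with analytic or semialgebraic data that forces uncountably many discontinuities.

Our main goal is to close this gap. We prove the following results.
\begin{itemize}
\item There is one problem $(P)$ with $T=1$, $A=I$, $h=0$, $\ell=0$, linear $f$ and $\varphi$, a box $U$, and a fixed polyhedral cone $C$, in which every closed set $K$ with $\{0,1\}\subset K\subset[0,1]$ is the contact set of a designated face along the unique optimal process. Only $x_0$ depends on $K$. The optimal control is essentially discontinuous on the boundary of $K$ in $[0,1]$ (Theorem~\ref{thm:main}).
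\item There is one polynomial system \eqref{affine} in which every closed nowhere dense set $K\subset[0,1]$ is exactly the set of essential discontinuities of the only control joining two suitable states (Theorem~\ref{thm:scalar}). As regards the size of the exceptional set, this answers Sussmann's question: no improvement is possible.
\item If the data of $(P)$ are continuous and subanalytic, $U$ is compact, and $A$ is symmetric positive definite, then each feasible process can be replaced by one of the same cost that is analytic on an open dense set (Theorem~\ref{thm:dense}). Thus the preceding examples are extreme.
\end{itemize}

In both constructions the system can either rest or make an \emph{excursion}. During an excursion, small and fast oscillators test whether certain real numbers are integers, and the system can return to rest only if the tests succeed. Two coordinates of the initial state encode a countable list of time intervals that pass the tests. A budget condition then forces the system to use the whole list.

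Several ingredients come from elsewhere. Computation by piecewise constant dynamics, also at shrinking scales, goes back to \cite{AMP,AsM}. Gluing bumps that solve one algebraic differential equation is Rubel's idea \cite{Rubel}, and Bournez and Pouly \cite{BP} store infinitely many data in a real initial condition. The encoding of modes by binary variables is standard \cite{BeM}, and the recovery of frequencies from a Hankel matrix is Prony's method. The proof of Theorem~\ref{thm:dense} adapts Sussmann's method \cite{Su86,Su14} to subanalytic differential inclusions.

Section~\ref{sec:assump} fixes the assumptions and terminology. Section~\ref{sec:dense} proves the positive result. Sections~\ref{sec:code} and~\ref{sec:incl} develop the coding of intervals and its realization by a polyhedral differential inclusion. Sections~\ref{sec:main} and~\ref{sec:scalar} contain the two main constructions. Examples and remarks follow in Sections~\ref{sec:ex} and~\ref{sec:concl}.

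\section{Standing Assumptions and Basic Notions}\label{sec:assump}

We consider $(P)$ under the following assumptions. No condition is placed on $\varphi:\R^n\to\R$.
\begin{itemize}
\item[(H1)] The set $U$ is nonempty, compact, and subanalytic.
\item[(H2)] The matrix $A$ is symmetric positive definite, and $C(t)\ne\emptyset$ for all $t\in[0,T]$.
\item[(H3)] The mappings $f,h,\ell,c_1,\ldots,c_s$ are continuous and have subanalytic graphs.
\end{itemize}
Real analytic data and continuous semialgebraic data satisfy (H3). The next lemma is the reduction of \cite{JV} in our setting.

\begin{lemma}\label{lem:ode}
Under {\rm(H1)--(H3)}, the inclusion in \eqref{dyn} is equivalent to an equation $\dot x=F(t,x,u)$, where $F$ is continuous and has a subanalytic graph.
\end{lemma}

\begin{proof}
In terms of $w=A\dot x+h$, the inclusion reads $A^{-1}(Af+h-w)\in N(C(t);w)$. This says that $w$ is the projection of $Af+h$ onto $C(t)$ for the scalar product $\langle A^{-1}\cdot,\cdot\rangle$. The projection onto a nonempty polyhedron \eqref{poly} is a continuous piecewise affine function of the projected point and the right-hand sides. It remains to write $\dot x=A^{-1}(w-h)$.
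\end{proof}

Controls that agree almost everywhere are identified, and uniqueness is understood accordingly.

\begin{definition}
Let $u$ be a bounded measurable function on $[0,T]$.

(i) The \emph{singular set} $\Sing(u)$ consists of the times having no neighborhood in $[0,T]$ on which $u$ agrees a.e.\ with a real analytic function.

(ii) The set $\Disc(u)$ of \emph{essential discontinuities} consists of the times $t$ such that the essential oscillation of $u$ on $(t-\delta,t+\delta)\cap[0,T]$ does not tend to zero as $\delta\downarrow0$.
\end{definition}

Thus $\Disc(u)\subset\Sing(u)$, and every representative of $u$ is discontinuous at every point of $\Disc(u)$. We often use the fact that the derivative of an absolutely continuous function vanishes a.e.\ on each of its level sets. For $K\subset[0,1]$, the symbol $\partial K$ denotes the boundary relative to $[0,1]$.

\begin{definition}\label{def:chain}
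Let $K\subset[0,1]$ be closed with $0,1\in K$. A \emph{chain cover} for $K$ is obtained by choosing, in each component $(c,d)$ of $[0,1]\setminus K$, intervals $(\alpha_l,\beta_l)$, $l\in\Z$, with
\[
\alpha_l<\beta_{l-1}<\alpha_{l+1},\qquad\lim_{l\to-\infty}\alpha_l=c,\qquad\lim_{l\to\infty}\alpha_l=d .
\]
An interval is called even or odd according to the parity of $l$.
\end{definition}

Intervals of the same parity have pairwise disjoint closures. All the intervals together form a locally finite cover of $[0,1]\setminus K$. Every neighborhood of a point of $\partial K$ contains an end of some component $(c,d)$, and hence infinitely many even intervals. Finally, a chain cover remains one if each endpoint is moved by less than a third of its distance to the nearest other endpoint.

\section{Analyticity of Optimal Controls on Open Dense Sets}\label{sec:dense}

This section gives the upper bound on the irregularity of optimal controls. Submanifolds are embedded. A family of vector fields is \emph{bracket generating} if its Lie algebra spans the tangent space at every point. We use four classical results; see \cite{BM} for (T1) and \cite[Chapters~5, 8, and 12]{AS} for the others.
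\begin{itemize}
\item[(T1)] Bounded subanalytic sets are stable under finite unions, differences, products, and projections. A compact subanalytic set is the image of a compact analytic manifold under an analytic mapping. It also has a finite partition into analytic submanifolds such that the frontier of each stratum lies in strata of smaller dimension.
\item[(T2)] (Nagano) Given a family of analytic vector fields, through each point passes an analytic submanifold whose tangent spaces are the values of their Lie algebra.
\item[(T3)] (Krener) For a bracket generating family, the set attainable from a point by piecewise constant controls has interior points arbitrarily close to that point.
\item[(T4)] (Maximum principle) Consider a smooth system $\dot z=g(z,v)$ with a compact control set $V$, and put $H_v(z,p):=\langle p,g(z,v)\rangle$. Suppose that the endpoint of a trajectory is not interior to the set attainable in arbitrary time from its initial point. Then there is a nowhere vanishing solution of $\dot p=-\nabla_zH_{v(t)}(z,p)$ with $H_{v(t)}(z,p)=\max_{v\in V}H_v(z,p)=0$ a.e.
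\end{itemize}
For $\Gamma\subset\R^N\times\R^N$, write $\Gamma(z):=\{v\mid(z,v)\in\Gamma\}$. A \emph{$\Gamma$-arc} is an absolutely continuous solution of $\dot z\in\Gamma(z)$.

\begin{lemma}\label{lem:red}
Let $\Gamma$ be compact and subanalytic, and let $z(\cdot)$ be a $\Gamma$-arc on a nondegenerate interval. Then there are a nondegenerate compact subinterval $I$, an analytic submanifold $S\supset z(I)$ analytically diffeomorphic to an open ball, a nonempty compact analytic manifold $V$, and an analytic mapping $g:S\times V\to\R^N$ such that
\[
g(\zeta,V)=\Gamma(\zeta)\cap T_\zeta S\quad\text{for all }\zeta\in S,
\]
and the vector fields $g(\cdot,v)$, $v\in V$, are bracket generating on $S$.
\end{lemma}

\begin{proof}
Among the analytic submanifolds containing $z(I)$ for some nondegenerate interval $I$, choose one, $S$, of least dimension $m$. After shrinking $I$ and passing to a chart of $S$, we may suppose that $I$ is open and $z(I)$ lies in the interior of a closed ball in $\R^m$. Over this ball, $\Gamma\cap TS$ is a compact subanalytic set $\Gamma'\subset\R^m\times\R^m$, and $z$ is a $\Gamma'$-arc.

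By (T1), $\Gamma'=(\phi,\phi')(W)$ with $W$ a compact analytic manifold and $\phi,\phi'$ analytic. Then $z(I)\subset\phi(W)$. By Sard's theorem, the critical values of $\phi$ form a compact subanalytic set of dimension less than $m$. Suppose that it contains $z(I)$. Stratify it, and take a time at which $z$ lies in a stratum of the largest dimension visited. Near that time $z$ stays in this stratum, which contradicts the choice of $m$. Hence $z(t_1)$ is a regular value for some $t_1\in I$.

Put $V:=\phi^{-1}(z(t_1))$. Since $W$ embeds analytically in a Euclidean space \cite{Morrey}, a neighborhood of $V$ has an analytic retraction $\varrho$ onto $V$. For a small open ball $B'$ around $z(t_1)$, the mapping $(\phi,\varrho)$ is an analytic diffeomorphism of $\phi^{-1}(B')$ onto $B'\times V$. Thus $g:=\phi'\circ(\phi,\varrho)^{-1}$ satisfies $g(\zeta,V)=\Gamma'(\zeta)$ on $B'$.

By Filippov's lemma, $\dot z=g(z,v(t))$ near $t_1$ for a measurable $v(\cdot)$. All the fields $g(\cdot,v)$ are tangent to the manifold through $z(t_1)$ given by (T2). By uniqueness of solutions, $z$ stays in that manifold near $t_1$, so its dimension is $m$. Hence the family is bracket generating near $z(t_1)$. Replace $S$ by a smaller ball $B'$ and shrink $I$.
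\end{proof}

\begin{proposition}\label{prop:replace}
Let $\Gamma\subset\R^N\times\R^N$ be compact and subanalytic, and let $z(\cdot)$ be a $\Gamma$-arc on a nondegenerate interval. Then there are times $a<b$ such that a piecewise analytic $\Gamma$-arc, of some duration, leads from $z(a)$ to $z(b)$.
\end{proposition}

\begin{proof}
We use induction on $N$. Apply Lemma~\ref{lem:red}, write $I=[a,b]$, and identify $S$ with an open ball in $\R^m$, $m\le N$. If $m=0$, then $z$ is constant on $I$ and we are done. This covers $N=0$. Let $m\ge1$, and let $\mathcal A$ be the set attainable from $z(a)$ by the system $\dot z=g(z,v)$ on $S$.

\smallskip\noindent\textit{Case 1: $z(b)\in\operatorname{int}\mathcal A$.} By (T3) applied to $-g$, there is a nonempty open subset of $\mathcal A$ whose points can be steered to $z(b)$ by piecewise constant controls. Measurable controls are a.e.\ limits of piecewise constant ones, so a piecewise constant control steers $z(a)$ into this open set. The concatenation is the required arc.

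\smallskip\noindent\textit{Case 2: $z(b)\notin\operatorname{int}\mathcal A$.} Fix a closed ball $B\subset S$ containing $z(I)$. Let $\widetilde\Gamma$ consist of all pairs
\[
\Big((\zeta,p),\ \big(\nabla_pH_v,\,-\nabla_\zeta H_v+\mu p\big)\Big),\qquad\mu:=\langle p,\nabla_\zeta H_v\rangle,
\]
where $\zeta\in B$, $\|p\|=1$, $v\in V$, and $H_v(\zeta,p)=\max_{v'\in V}H_{v'}(\zeta,p)=0$. This set is compact and subanalytic. Normalizing the adjoint arc from (T4), we lift $z|_I$ to a $\widetilde\Gamma$-arc. Lemma~\ref{lem:red}, applied to this lift, gives a manifold $\widetilde S$ and a bracket generating family $\widetilde g$ on it. Since $\widetilde\Gamma$ has nonempty values on $\widetilde S$, we have $\|p\|=1$ and $\max_vH_v=0$ there.

Let $\lambda$ be the restriction to $\widetilde S$ of the form $\langle p,d\zeta\rangle$, and let $X$ be a field of the family $\widetilde g$. At a given point, let $v$ and $\mu$ represent the value of $X$ as above. Then
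\[
\lambda(X)=H_v=0,\qquad d\lambda(X,\cdot)=-dH_v+\mu\lambda=\mu\lambda\quad\text{on }T\widetilde S,
\]
because $H_v|_{\widetilde S}$ attains its maximum at this point. Therefore $\lambda(Y)\equiv0$ implies $\lambda([X,Y])=-d\lambda(X,Y)\equiv0$. It follows that $\lambda$ annihilates all iterated brackets, and so $\lambda=0$.

Thus $\widetilde S$ is an integral manifold of the contact form $\langle p,d\zeta\rangle$ on $\R^m\times\{\|p\|=1\}$, whence $\dim\widetilde S\le m-1<N$. Apply the induction hypothesis to $\widetilde\Gamma\cap T\widetilde S$ over a closed ball in a chart of $\widetilde S$, and project the resulting arc to $S$.
\end{proof}

\begin{theorem}\label{thm:dense}
Assume {\rm(H1)--(H3)}. For every feasible process $(x,u)$ of $(P)$ there is a feasible process $(\tilde x,\tilde u)$ with the same terminal state and the same cost such that $\Sing(\tilde u)$ is nowhere dense. In particular, if $(P)$ has a unique optimal control, then its singular set is nowhere dense.
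\end{theorem}

\begin{proof}
The curve $z(t):=\big(t,x(t),\int_0^tu,\int_0^t\ell\big)$ is bounded. Take a closed ball $B$ containing it. Let $\Gamma$ consist of the pairs
\[
\Big(\zeta,\ \big(1,F(t,\xi,v),v,\ell(t,\xi,v,F(t,\xi,v))\big)\Big),\qquad\zeta=(t,\xi,\ldots)\in B,\quad t\in[0,T],\quad v\in U.
\]
By Lemma~\ref{lem:ode}, $\Gamma$ is compact and subanalytic and $z$ is a $\Gamma$-arc. Because of the first coordinate, each $\Gamma$-arc from $z(a)$ to $z(b)$ has duration $b-a$.

Choose a maximal disjoint family of intervals $(a,b)$ on which $z$ can be replaced by a piecewise analytic $\Gamma$-arc with the same endpoints. Its union is dense by Proposition~\ref{prop:replace}. Make all the replacements. The new curve $\tilde z$ is Lipschitz, since the velocities in $\Gamma$ are bounded. Outside the chosen intervals it agrees with $z$, and so does its derivative a.e. Hence $\tilde z$ is a $\Gamma$-arc with the same endpoints as $z$. Its second block and the derivative of its third block give $(\tilde x,\tilde u)$.
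\end{proof}

\section{Arithmetic Coding of Families of Intervals}\label{sec:code}

We now encode a countable family of intervals, with any prescribed accuracy, in two real numbers. Write $\dz{y}$ for the distance from $y$ to $\Z$, and fix $\varepsilon:=1/200$.

\begin{lemma}\label{lem:dioph}
There are $\gamma\in(0,1)$ and positive integers $m_1,m_2,\ldots$ such that
\[
m_{j+1}\ge1000\,j\,m_j,\qquad\dz{m_j\sqrt2-\gamma}\le2/m_{j+1},
\]
and $(1+|k|)\dz{k\sqrt2-\gamma}>\varepsilon$ for every integer $k\notin\{m_1,m_2,\ldots\}$.
\end{lemma}

\begin{proof}
By Dirichlet's theorem we can choose integers $q_1=1,q_2,\ldots$ with $\dz{q_j\sqrt2}\le1/q_j$ and $q_{j+1}\ge1000jm_j$, where $m_j:=q_1+\dots+q_j$. Let $d_j$ be $q_j\sqrt2$ minus the nearest integer, and put $\gamma:=\sum_jd_j$. Then
\[
\dz{m_j\sqrt2-\gamma}\le\sum_{i>j}1/q_i\le2/m_{j+1},
\]
and $\gamma$ is within $1/500$ of $d_1=\sqrt2-1$.

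For integers $q\ne0$ and $l$ we have $|2q^2-l^2|\ge1$, which gives $\dz{q\sqrt2}\ge1/(4|q|)$. Let $k$ be different from all the $m_j$, and put $\nu:=1+|k|$. Choose $j$ with $m_j/32\le\nu<m_{j+1}/32$. Taking $q=k-m_j$, we obtain
\[
\nu\dz{k\sqrt2-\gamma}\ge\frac{\nu}{4(\nu+m_j)}-\frac{2\nu}{m_{j+1}}.
\]
The right-hand side is at least $\frac1{132}-\frac1{500}>\varepsilon$ if $\nu\le m_j$, and at least $\frac18-\frac1{16}$ if $\nu>m_j$.
\end{proof}

The number $\gamma$ is fixed from now on. A triple $(k,\alpha,\beta)\in\Z\times[0,1]^2$ is \emph{accepted} by $(a,b)\in\R^2$ if
\begin{equation}\label{accept}
(1+|k|)\dz{k\sqrt2-\gamma}\le\varepsilon,\qquad ka-\frac\alpha3\in\Z,\qquad kb-\frac\beta3\in\Z .
\end{equation}
This depends only on $a$ and $b$ modulo $1$. Each $k$ occurs in at most one accepted triple.

\begin{lemma}\label{lem:code}
Let $0<\alpha_i^*<\beta_i^*<1$ and $\eta_i>0$, where $i$ runs over an at most countable set. Then there is a pair $(a,b)$ whose accepted triples can be listed without repetition as $(k_i,\alpha_i,\beta_i)$, one for each $i$, with
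\begin{equation}\label{close}
k_i>1/\eta_i,\qquad|\alpha_i-\alpha_i^*|+|\beta_i-\beta_i^*|+(1+k_i)\dz{k_i\sqrt2-\gamma}<\eta_i .
\end{equation}
\end{lemma}

\begin{proof}
For any real sequence $(y_j)$ there is $a\in\R$ with
\begin{equation}\label{target}
\dz{m_ja-y_j}\le m_j/m_{j+1}\le1/(1000j)\quad\text{for all }j .
\end{equation}
Indeed, choose successively $a_j$ with $m_ja_j-y_j\in\Z$ and $|a_{j+1}-a_j|\le1/(2m_{j+1})$. Their limit satisfies $|a-a_j|\le1/m_{j+1}$.

Assign distinct indices $j(i)$ to the intervals and put $k_i:=m_{j(i)}$. Define $a$ by \eqref{target} with $y_{j(i)}=\alpha_i^*/3$, and with $y_j=2/3$ for unassigned $j$. Define $b$ in the same way from the $\beta_i^*$. If each $j(i)$ is large enough, Lemma~\ref{lem:dioph} and \eqref{target} give an accepted triple $(k_i,\alpha_i,\beta_i)$ satisfying \eqref{close}. For unassigned $j$, the number $m_ja$ is not in $[0,1/3]+\Z$, so $m_j$ occurs in no accepted triple. All other integers are excluded by Lemma~\ref{lem:dioph}.
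\end{proof}

\section{A Polyhedral Differential Inclusion with Prescribed Excursions}\label{sec:incl}

This section realizes the test \eqref{accept} by finitely many systems of affine relations between a state and its velocity. Let $e_0,e_1,e_2$ be the standard basis of $\R^3$, with indices taken modulo $3$. Let $\Delta:\R\to\R^3$ be the $3$-periodic piecewise affine path given by
\[
\Delta(l+\theta):=(1-\theta)e_l+\theta e_{l+1},\qquad l\in\Z,\quad0\le\theta\le1 .
\]
It runs around the boundary of the standard triangle. The state is
\[
X=(\tau,R,p,\zeta,\xi^1,\ldots,\xi^4,\sigma,q)\in\R\times\R\times\R^2\times\R\times(\R^3)^4\times\R^4\times\R^3=\R^{24}.
\]
Here $\tau$ is a clock, $R$ is a budget, and $p$ records the stage of an excursion. The vectors $\xi^i=(\xi^i_0,\xi^i_1,\xi^i_2)$ are four \emph{wheels} with speeds $\sigma_i$. Put $L(\tau):=(1-\tau)e_0+\tau e_1$. We always require
\begin{gather}
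\dot\tau=1,\qquad\dot R=-(p_1+p_2),\qquad\dot\sigma=0,\qquad\dot q=0,\label{common1}\\
p_1,p_2\ge0,\qquad0\le\zeta\le p_1+p_2,\qquad0\le\xi^i_l\le p_1+p_2,\qquad p_1+p_2\le1-\tau,\qquad R\le1-\tau .\label{common2}
\end{gather}
In addition, one of the following modes must hold. Derivatives of $\zeta$ and $\xi^i$ that are not listed are zero.
\begin{itemize}
\item[(M0)] $p=0$ and $\dot p=0$.
\item[(M1)] $p_2=0$, \ $\dot p=(1,0)$, \ $\dot\zeta=p_1$, \ $(\dot\xi^1,\dot\xi^2,\dot\xi^3,\dot\xi^4)=(e_0,L(\tau),e_0,q)$.
\item[(M2)] $p_2\le p_1$, \ $\dot p=(0,1)$.
\item[(M3)] $p_1=p_2$, \ $\dot p=0$, and for each $i$ there is $l$ with $\xi^i_{l+2}=0$ and $\dot\xi^i=\sigma_i(e_{l+1}-e_l)$.
\item[(M4)] $p_1\le p_2$, \ $\dot p=(-1,0)$, \ $\xi^4_1+\xi^4_2\le6\varepsilon\zeta$.
\item[(M5)] $p_1=0$, \ $\dot p=(0,-1)$, \ $\dot\zeta=-p_2$, \ $(\dot\xi^1,\dot\xi^2,\dot\xi^3)=-(e_0,e_0,L(\tau))$, and there is $l\in\{0,1,2\}$ with $\dot\xi^4=-e_l$ and $\xi^4_{l'}=0$ for $0\le l'<l$.
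\end{itemize}
Counting the $81$ choices in (M3) and the $3$ choices in (M5), we obtain $88$ closed convex polyhedra $\Pi_0,\ldots,\Pi_{87}$ with rational coefficients in the space of pairs $(X,\dot X)$. Let $\Pi_0$ correspond to (M0), and let $\Phi$ be the set-valued mapping whose graph is $\bigcup_\mu\Pi_\mu$. An \emph{excursion} of a solution is its restriction to a component of $\{t\mid p(t)\ne0\}$.

\begin{proposition}\label{prop:incl}
Let $\alpha_i^*<\beta_i^*$ and $\delta_i>0$ be such that the intervals $[\alpha_i^*-\delta_i,\beta_i^*+\delta_i]$ are pairwise disjoint subsets of $[0,1]$. Then there is $X_0\in[0,2]^{24}$ for which
\begin{equation}\label{coincl}
\dot X\in\co\Phi(X)\quad\text{a.e.\ on }[0,1],\qquad X(0)=X_0,
\end{equation}
has exactly one solution $\bar X$. It has the following properties.
\begin{itemize}
\item[\rm(a)] For a.e.\ $t$, the pair $(\bar X,\dot{\bar X})$ lies in exactly one polyhedron $\Pi_\mu$, and $\dot{\bar X}\in[-2,2]^{24}$.
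\item[\rm(b)] The excursions occupy intervals $I_i$, one for each $i$, whose endpoints are within $\delta_i$ of $\alpha_i^*$ and $\beta_i^*$. Outside these intervals $\mu=0$ a.e.
\item[\rm(c)] Each $I_i$ splits into finitely many intervals on which $\mu$ is constant and $\dot{\bar X}$ is affine in $t$. Both values $\dot{\bar p}_1=1$ and $\dot{\bar p}_1=-1$ occur on nondegenerate subintervals of $I_i$.
\end{itemize}
\end{proposition}

\begin{proof}
For $(a,b)$ and $R_0$ to be chosen below, let $X_0$ be given by $\tau=0$, $R=R_0$, $p=0$, $\zeta=0$, $\xi^i=0$, and
\[
q=\Delta(-3\gamma),\qquad\sigma=(1,\sigma_2,\sigma_3,\sqrt2),\qquad\sigma_2,\sigma_3\in[1,2),\quad\sigma_2+a\in\Z,\quad\sigma_3-b\in\Z .
\]

\noindent\textbf{Step 1: The stages of an excursion.}
Let $X$ solve \eqref{coincl}. By continuity, \eqref{common2} holds at all times. Hence $p(1)=0$, and $\zeta,\xi^i$ vanish wherever $p$ does. Let $(t_0,t_1)$ be a component of $\{p\ne0\}$. In every mode $p_1\dot p_2-p_2\dot p_1\ge0$, so the ratio $p_2/(p_1+p_2)$ is nondecreasing on $(t_0,t_1)$. Let $J_1,\ldots,J_5$ be the consecutive, possibly empty, intervals on which this ratio lies in
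\[
\{0\},\qquad(0,\tfrac12),\qquad\{\tfrac12\},\qquad(\tfrac12,1),\qquad\{1\}.
\]
For a.e.\ $t\in J_\nu$, only mode (M$\nu$) can have positive weight in \eqref{coincl}. This is immediate on $J_2$ and $J_4$. On $J_1$ we have $\dot p_2=0$, which excludes (M2). On $J_5$ we have $\dot p_1=0$, which excludes (M4). On $J_3$ we have $\dot p_2-\dot p_1=0$, which excludes both (M2) and (M4).

Since $p(t_0)=p(t_1)=0$, we get $|J_1|=|J_4|=:r$ and $|J_2|=|J_5|$. If $r=0$, then $p_1\equiv0$, so $J_2$ is empty and $p\equiv0$, a contradiction. Thus $r>0$, and $J_3\ne\emptyset$ by continuity of the ratio. On $J_3$ we have $p=(r,|J_2|)$, so
\[
|J_1|=|J_2|=|J_4|=|J_5|=r .
\]

\noindent\textbf{Step 2: The tests.}
Put $\alpha:=t_0+r/2$ and $\beta:=t_1-r/2$. At the end of $J_1$,
\[
\zeta=r^2/2,\qquad(\xi^1,\xi^2,\xi^3,\xi^4)=r\big(\Delta(0),\Delta(\alpha),\Delta(0),\Delta(-3\gamma)\big).
\]
On $J_3$ each wheel has nonnegative coordinates with sum $r$, at least one of which vanishes. Thus $\xi^i=r\Delta(\theta_i)$ with a Lipschitz phase $\theta_i$. At a vertex $re_l$ the available velocities are convex combinations of $\sigma_i(e_{l+1}-e_l)$ and $\sigma_i(e_l-e_{l-1})$. They are nonzero, so the wheel spends zero time at vertices. Elsewhere the index $l$ in (M3) is forced. Hence $\dot\theta_i=\sigma_i/r$ a.e.\ on $J_3$.

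The wheels do not move on $J_2\cup J_4$. They vanish at $t_1$, so at the beginning of $J_5$ we must have
\[
(\xi^1,\xi^2,\xi^3)=r\big(\Delta(0),\Delta(0),\Delta(\beta)\big).
\]
For the first wheel this means $|J_3|=3kr$ with an integer $k\ge0$. For the second and third wheels it then means $ka-\alpha/3\in\Z$ and $kb-\beta/3\in\Z$. Moreover,
\begin{equation}\label{radius}
r=\frac{\beta-\alpha}{3(k+1)},\qquad(t_0,t_1)=(\alpha-r/2,\beta+r/2).
\end{equation}
On $J_4$ we have $\xi^4_1+\xi^4_2=r\min\{1,3\dz{k\sqrt2-\gamma}\}$. So the inequality in (M4) is equivalent to $\dz{k\sqrt2-\gamma}\le\varepsilon r$, that is, to
\begin{equation}\label{guard}
(1+k)\dz{k\sqrt2-\gamma}\le\varepsilon(\beta-\alpha)/3 .
\end{equation}
On $J_5$, the rule in (M5) empties the coordinates of $\xi^4$ one after another at unit speed.

Therefore each excursion gives an accepted triple $(k,\alpha,\beta)$, and this triple determines its time interval and the functions $p,\zeta,\xi^i$ on it. Conversely, take an accepted triple with $k\ge0$ and $\alpha<\beta$ that satisfies \eqref{guard} and whose interval \eqref{radius} lies in $[0,1]$. The same formulas define functions $p,\zeta,\xi^i$ that pass through (M1)--(M5) and vanish at both ends.

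\smallskip\noindent\textbf{Step 3: Existence and uniqueness.}
Take $(a,b)$ from Lemma~\ref{lem:code}. Choose each $\eta_i$ so small that \eqref{close} implies $\alpha_i<\beta_i$, implies \eqref{guard}, and places the endpoints of the interval $I_i$ given by \eqref{radius} within $\delta_i$ of $\alpha_i^*,\beta_i^*$. The $I_i$ are then disjoint subsets of $[0,1]$.

Define $\bar p,\bar\zeta,\bar\xi$ as in Step~2 on each $I_i$ and as zero elsewhere. The pieces are uniformly Lipschitz and vanish at their ends. So these functions are Lipschitz, with zero derivative a.e.\ outside the $I_i$. Put
\[
\bar R(t):=\int_t^1(\bar p_1+\bar p_2)\,dt',\qquad R_0:=\bar R(0).
\]
The function $\bar p_1+\bar p_2$ is $1$-Lipschitz and vanishes at $t=1$. This gives the last two inequalities in \eqref{common2}. The others hold because the coordinates of each wheel are nonnegative with sum $\max\{\bar p_1,\bar p_2\}\le1$, and $\bar\zeta=\max\{\bar p_1,\bar p_2\}^2/2$. We thus obtain a solution $\bar X$ of $\dot X\in\Phi(X)$. Since all $\sigma_i>0$, different polyhedra prescribe different velocities. Properties (a)--(c) follow.

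For any solution $X$ of \eqref{coincl}, Steps~1 and~2 show that its excursions occupy some of the $I_i$ and have the same $p,\zeta,\xi$ there as $\bar X$. If some $I_i$ were omitted, then $R(1)\ge\int_{I_i}(\bar p_1+\bar p_2)\,dt>0$, contrary to \eqref{common2}. Hence $X=\bar X$.
\end{proof}

\section{Optimal Contact Sets of a Linear Implicit Sweeping Process}\label{sec:main}

We now consider the special case of $(P)$ given by
\begin{equation}\label{LP}
\langle c,x(1)\rangle\longrightarrow\min,\qquad\dot x\in Mx+Bu-N(C;\dot x),\qquad u\in U,\qquad x(0)=x_0,
\end{equation}
where $C:=\R^s_+\times\R^{n-s}$. The contact point is $w=\dot x$, and the $j$-th face is active when $w_j=0$. The \emph{reaction} is $\eta:=\dot x-Mx-Bu$. Coordinatewise, the inclusion means
\begin{equation}\label{relu}
\dot x_j=(Mx+Bu)_j^+\quad(j\le s),\qquad\dot x_j=(Mx+Bu)_j\quad(j>s),
\end{equation}
where $y^+:=\max\{y,0\}$. For a box $U$, all the standing assumptions of \cite{DMN} hold, and the face normals are linearly independent.

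\begin{theorem}\label{thm:main}
There are dimensions $n,d,s$, rational matrices $M,B$, a rational vector $c$, and a box $U\subset\R^d$ with integer vertices having the following property. For every closed set $K\subset[0,1]$ with $0,1\in K$ there is $x_0\in C$ such that problem \eqref{LP} has exactly one optimal process $(\bar x,\bar u)$, and the following assertions hold.
\begin{itemize}
\item[\rm(i)] {\bf Contact set.} The function $\bar w_1$ is continuous, and $\{t\mid\bar w_1(t)=0\}=K$.
\item[\rm(ii)] {\bf Reaction.} We have $\bar w_2=0$ and $\bar\eta_2=1$ a.e.\ on $K$, while $\bar w_2\ge1$ and $\bar\eta_2=0$ a.e.\ outside $K$.
\item[\rm(iii)] {\bf Discontinuities.} There is a set $D\subset[0,1]\setminus K$ with no accumulation point outside $K$ such that
\[
\partial K\subset\Disc(\bar u)\subset\Sing(\bar u)\subset\partial K\cup D .
\]
\end{itemize}
\end{theorem}

\begin{proof}
\textbf{Step 1: A block that enforces the polyhedral inclusion.}
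Write $\Pi_\mu=\{(X,v)\mid\psi_{\mu\nu}(X,v)\le0\ \text{for all }\nu\}$ with finitely many rational affine functions $\psi_{\mu\nu}$. Let the integer $\Lambda$ bound all $|\psi_{\mu\nu}|$ on $[-4,4]^{24}\times[-2,2]^{24}$. Take controls $v\in[-2,2]^{24}$ and $\lambda\in[0,1]^{88}$, and consider
\begin{equation}\label{block}
\begin{gathered}
\dot X=v,\qquad\dot z_{\mu\nu}=\big(\psi_{\mu\nu}(X,v)-\Lambda(1-\lambda_\mu)\big)^+,\qquad\dot z_\mu=(2\lambda_\mu-1)^+,\\
\dot z_*=\Big(1-\sum_\mu\lambda_\mu\Big)^+,\qquad\dot z_{**}=\sum_\mu\lambda_\mu,
\end{gathered}
\end{equation}
where all $z$-variables start at zero. Assign to this block the linear terminal cost
\[
\Big(z_{**}-\sum_\mu z_\mu+z_*+\sum_{\mu,\nu}z_{\mu\nu}\Big)(1)=\int_0^1\Big(\sum_\mu\min\{\lambda_\mu,1-\lambda_\mu\}+\dot z_*+\sum_{\mu,\nu}\dot z_{\mu\nu}\Big)dt .
\]
The integrand is nonnegative. If $X(0)\in[0,2]^{24}$, then $X(t)\in[-4,4]^{24}$. In that case the integrand vanishes exactly when $\lambda$ is a nonzero vector of zeros and ones and $(X,v)\in\Pi_\mu$ whenever $\lambda_\mu=1$.

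Let $X(0)=X_0$ come from Proposition~\ref{prop:incl}. Then the minimal cost is zero. Zero cost forces $X=\bar X$ and $v=\dot{\bar X}$. By property (a), it also forces $\lambda$ to be the unit vector of the polyhedron containing $(\bar X,\dot{\bar X})$. So the block has exactly one optimal control.

\smallskip\noindent\textbf{Step 2: The full problem.}
Take two independent copies of the block, mark the second by primes, and add their costs. Add two states that start at zero and do not enter the cost:
\[
\dot x_1=(p_1+p_2+p_1'+p_2')^+,\qquad\dot x_2=(3-2\lambda_0-2\lambda_0')^+ .
\]
Finally, add a constant state equal to $1$, which makes all the affine expressions linear. After ordering the coordinates, the system has the form \eqref{relu}. Its data are rational and do not depend on $K$. The constrained coordinates start at zero, so $x_0\in C$.

\smallskip\noindent\textbf{Step 3: Choice of the initial state.}
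Choose a chain cover for $K$. Apply Proposition~\ref{prop:incl} to its even intervals in the first block and to its odd intervals in the second. Take the $\delta_i$ so small that the excursion intervals again form a chain cover for $K$. By Step~1 the optimal process is unique.

The function $\bar w_1=\bar p_1+\bar p_2+\bar p_1'+\bar p_2'$ vanishes exactly outside all the excursions, that is, on $K$. This proves (i). We have $\bar\lambda_0=\bar\lambda_0'=1$ a.e.\ on $K$, while a.e.\ outside $K$ at least one of them is zero. This proves (ii).

Each neighborhood of a point of $\partial K$ contains a whole excursion of the first block. By property (c), the control component $\dot{\bar p}_1$ has essential oscillation $2$ there. Hence $\partial K\subset\Disc(\bar u)$. On the interior of $K$ the control is constant. Outside $K$ it is piecewise affine with a locally finite set $D$ of break points, by (c) and the local finiteness of the cover. This proves (iii).
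\end{proof}

\begin{remark}
The irregularity is caused by the contact. If the normal cone is deleted from \eqref{LP}, the cost equals a constant plus $\int_0^1\langle B^*e^{(1-t)M^*}c,u(t)\rangle\,dt$. The first factor is analytic and $U$ is a box, so there is a piecewise constant optimal control.
\end{remark}

\begin{remark}
Relaxation does not remove the phenomenon. If the right-hand sides of \eqref{block} are averaged against probability measures on the control set, the minimal cost is still zero, and zero cost implies \eqref{coincl}. Thus every relaxed minimizer has the same components $\bar X,\bar X'$. In particular it satisfies (i), and its velocity is essentially discontinuous on $\partial K$.
\end{remark}

\section{Polynomial Systems with a Scalar Control}\label{sec:scalar}

We turn to the class \eqref{affine} of Sussmann's theorem. Modes and inequality constraints are no longer available, and all the oscillators must be carried by one scalar function. We use a nonnegative function that vanishes only when all the oscillators are in phase.

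For $\theta=(\theta_1,\ldots,\theta_6)=(\alpha,\beta,\omega_1,\ldots,\omega_4)\in\R^6$, put $\Omega:=(1+\|\theta\|^2)^{1/2}$ and
\[
q_\theta(t):=t^7+\Omega^{-2}(1+\theta_1t+\dots+\theta_6t^6),\qquad p_\theta(t):=(t-\alpha)^2(t-\beta)^2\big(t^{18}+q_\theta(t)^2\big).
\]
The polynomial $p_\theta$ is monic of degree $22$. It is nonnegative, and its real zeros are $\alpha$ and $\beta$.

There is a rational mapping $\vartheta$ of the coefficients, defined at every $p_\theta$, with $\vartheta(p_\theta)=\theta$. Indeed, the coefficients of $t^{21}$ and $t^{20}$ determine $(t-\alpha)(t-\beta)$ polynomially. Euclidean division by its square then gives $q_\theta^2$. The coefficients of a monic polynomial are polynomials in those of its square. Finally, the $\theta_i$ are ratios of coefficients of $q_\theta$, with denominator $\Omega^{-2}\ne0$.

Let $\Theta$ be the set of $\theta$ for which $0,\omega_1^2,\ldots,\omega_4^2$ are distinct. A \emph{model function} is a function
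\begin{equation}\label{model}
y=\kappa\,\Omega^{-64}E^{33},\qquad E(t)=p_\theta(t)+\sum_{j=1}^4\big(1-\cos(\omega_jt+\varphi_j)\big),\qquad\theta\in\Theta,\quad\varphi_j\in\R .
\end{equation}
For $t,\alpha,\beta\in[0,1]$ and $i\le64$, the quantity $\Omega^{-i}|E^{(i)}(t)|$ is bounded by an absolute constant. We can therefore fix $\kappa>0$ such that
\begin{equation}\label{bound}
|y^{(i)}(t)|\le\Omega^{i-64}\qquad\text{for }t,\alpha,\beta\in[0,1],\quad0\le i\le64 .
\end{equation}
Write $jy:=(y,y',\ldots,y^{(63)})$, and let $Y=(Y_0,\ldots,Y_{63})$ be the corresponding coordinates. Define
\[
\mathcal O:=\big\{(t,jy(t))\;\big|\;y\text{ is a model function},\ t\in\R,\ y(t)>0\big\}\subset\R\times\R^{64}.
\]
A function on a set is called \emph{regular} if it is a quotient of polynomials whose denominator does not vanish on the set.

\begin{lemma}\label{lem:jets}
{\rm(a)} There are polynomials $P,Q$ in $(t,Y)$, both divisible by $Y_0$, such that $\mathcal O=\{P=0,\ Q\ne0\}$. The parameter $\theta$ is a well-defined regular function on $\mathcal O$.

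{\rm(b)} If $y$ is of class $C^{63}$ on an open interval and $(t,jy(t))\in\mathcal O$ throughout, then $y$ coincides there with one model function.
\end{lemma}

\begin{proof}
Consider a set of the form $\{P=0,\ Q\ne0\}$ and a regular function on it with numerator $P_1$. Requiring this function to vanish replaces $P$ by $P^2+P_1^2$. Requiring it not to vanish replaces $Q$ by $QP_1$. We describe $\mathcal O$ by finitely many such requirements.

1. Require $Y_0\ne0$. Let $e_0,\ldots,e_{63}$ be the derivatives at $t$ of $(y/Y_0)^{1/33}$, where $y$ is any smooth function with $jy(t)=Y$. They are polynomials in the $Y_i/Y_0$.

2. Require $\det(e_{i+l})_{0\le i,l\le30}\ne0$. The equations
\begin{equation}\label{prony}
e_{i+31}+\sum_{l=0}^{30}\chi_le_{i+l}=0
\end{equation}
for $i=0,\ldots,30$ determine regular functions $\chi_l$. Require \eqref{prony} also for $i=31,32$. Put $\chi(z):=z^{31}+\sum_l\chi_lz^l$ and $\mathrm D:=d/dt$. Then $e_0,\ldots,e_{63}$ are the derivatives at $t$ of a solution $e(\cdot)$ of $\chi(\mathrm D)e=0$. By the recurrence, all derivatives of $e$ at $t$ are regular functions of $(t,Y)$.

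3. Require $\chi(z)=z^{23}\hat\chi(z)$ with $\hat\chi(0)\ne0$. Then $e=e^{\rm pol}+e^{\rm osc}$, where $e^{\rm pol}$ is a polynomial of degree at most $22$ and $\hat\chi(\mathrm D)e^{\rm osc}=0$. Explicitly, $e^{\rm pol}=\tilde\chi(\mathrm D)\hat\chi(\mathrm D)e$, where $\tilde\chi$ is the Taylor polynomial of degree $22$ of $1/\hat\chi$ at zero. By Taylor's formula at $t$, the coefficients of $e^{\rm pol}$ are regular.

4. Require that the coefficient $\rho$ of degree $22$ in $e^{\rm pol}$ be nonzero. Put $E:=e/\rho$ and $p:=e^{\rm pol}/\rho-4$. Require that $\theta:=\vartheta(p)$ be defined and lie in $\Theta$, that $p=p_\theta$, and that $\hat\chi(z)=\prod_j(z^2+\omega_j^2)$.

5. Now $e^{\rm osc}/\rho=-\sum_jc_j$ with $c_j''=-\omega_j^2c_j$. By Lagrange interpolation in $\mathrm D^2$, the values $c_j(t)$ and $c_j'(t)$ are regular. Require $\omega_j^2c_j(t)^2+c_j'(t)^2=\omega_j^2$ for all $j$, and $Y_0=\kappa\Omega^{-64}E(t)^{33}$.

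If all these requirements hold, then $E$ has the form \eqref{model}. Also $E(t)=1/\rho$ is nonzero, hence positive, and $Y$ is the jet of $\kappa\Omega^{-64}E^{33}$. So $(t,Y)\in\mathcal O$.

Conversely, let $(t,Y)\in\mathcal O$ come from \eqref{model}. The $e_i$ are then the derivatives of $E/E(t)$. The minimal polynomial of $\mathrm D$ on $E$ is $z^{23}\prod_j(z^2+\omega_j^2)$, of degree $31$. Thus $E,\ldots,E^{(30)}$ form a basis of solutions of the corresponding linear equation. The determinant in item~2 is a nonzero multiple of their Wronskian, so it does not vanish, and $\chi$ is this minimal polynomial. The remaining requirements hold and return the original $\theta$. Since $Y_0\ne0$ on $\mathcal O$, we may multiply both $P$ and $Q$ by $Y_0$. This proves (a).

The $\chi_l$ depend only on $Y_0,\ldots,Y_{61}$. So \eqref{prony} with $i=31$ has the form $Y_{62}=G(Y_0,\ldots,Y_{61})$, where $G$ is smooth on the open set on which $Y_0$ and the determinant are nonzero. The function $y$ in (b) satisfies this differential equation, and so does each model function where it is positive. By uniqueness, $y$ is locally a model function. It is therefore analytic, and (b) follows.
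\end{proof}

\begin{theorem}\label{thm:scalar}
There are a polynomial mapping $f:\R^{69}\to\R^{69}$ and a vector $g\in\R^{69}$ with the following property. For every closed nowhere dense set $K\subset[0,1]$ there are states $x_0,x_1$ such that exactly one measurable control $\bar u$, among those of all durations, steers the system
\[
\dot x=f(x)+ug,\qquad|u|\le1,
\]
from $x_0$ to $x_1$. This control is defined on $[0,1]$ and satisfies $\Disc(\bar u)=K$. The set $\Sing(\bar u)\setminus K$ has no accumulation point outside $K$.
\end{theorem}

\begin{proof}
\textbf{Step 1: The system.}
On $\mathcal O$ consider the regular functions
\[
n_j:=\frac{\omega_j(\beta-\alpha)}{2\pi}\quad(j=1,\ldots,4),\qquad\phi:=\varepsilon^2-2(1+n_1^2)(n_1\sqrt2-\gamma-n_2)^2 .
\]
Write $\phi=\phi_1/\phi_2$ with polynomials $\phi_1,\phi_2$, where $\phi_2\ne0$ on $\mathcal O$, and put $S:=Q^2\phi_1\phi_2$. This polynomial has the sign of $\phi$ on $\mathcal O$ and vanishes where $Q$ does.

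Let $\mathcal O_0\subset\mathcal O$ be the semialgebraic set given by
\begin{equation}\label{O0}
t,\alpha,\beta\in[0,1],\qquad\omega_1\ge1,\qquad\omega_{j+1}\ge\omega_j+1\quad(j=1,2,3),\qquad\phi\ge\varepsilon^2/2 .
\end{equation}
It is bounded by \eqref{bound}. Its closure lies in $\mathcal O_0\cup\{Y_0=0\}$. To see this, take a convergent sequence in $\mathcal O_0$. If $\theta$ is unbounded along it, the limit has $Y_0=0$ by \eqref{bound}. Otherwise we may assume that $\theta$ and the phases converge. The limiting parameter satisfies \eqref{O0} and so lies in $\Theta$. The limit point is then a jet of a model function, and it lies in $\mathcal O_0$ unless $Y_0=0$.

Thus, on the compact semialgebraic set $\overline{\mathcal O}_0$, every zero of $S$ is a zero of $Y_0$. The \L ojasiewicz inequality \cite[Corollary~2.6.7]{BCR} says that in this situation a power of $|Y_0|$ is bounded by a multiple of $|S|$. Since $|Y_0|\le1$ and $S>0$ on $\mathcal O_0$, there are an integer $\nu\ge1$ and a constant $\Lambda>0$ with $Y_0^{2\nu}\le\Lambda S$ there. The polynomial $R:=2\Lambda S-Y_0^{2\nu}$ satisfies
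\begin{equation}\label{signs}
R>0\ \text{ on }\mathcal O_0,\qquad R<0\ \text{ on }\mathcal O\cap\{\phi\le0\},\qquad R=-Y_0^{2\nu}\ \text{ on }\{Q=0\}.
\end{equation}
Let $N_1,N_2$ be the numerators of the functions
\begin{equation}\label{pos}
n_1a-\alpha/3-n_3,\qquad n_1b-\beta/3-n_4,
\end{equation}
which are regular in $(t,Y,a,b)\in\mathcal O\times\R^2$. Our system has the state $(\tau,Y,a,b,z_1,z_2)\in\R^{69}$ and reads
\[
\begin{gathered}
\dot\tau=1,\qquad\dot Y_i=Y_{i+1}\quad(i<63),\qquad\dot Y_{63}=u,\qquad\dot a=\dot b=0,\\
\dot z_1=P^2+Q^2(N_1^2+N_2^2),\qquad\dot z_2=R,
\end{gathered}
\]
where the polynomials are evaluated at $t=\tau$. It does not depend on $K$.

\smallskip\noindent\textbf{Step 2: The control $\bar u$.}
Take the even intervals of a chain cover for $K\cup\{0,1\}$. If $0\notin K$, delete those with $l<0$ in the component adjacent to $0$. If $1\notin K$, delete those with $l>0$ in the component adjacent to $1$. The remaining intervals have disjoint closures and are locally finite outside $K$. Since $K=\partial K$, every neighborhood of a point of $K$ contains infinitely many of them.

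Apply Lemma~\ref{lem:code} to these intervals, taking $a\in[3,4)$ and $b\in[6,7)$. Choose $\eta_i\le\varepsilon/2$ so small that the intervals $(\alpha_i,\beta_i)$ are nonempty and keep the properties just listed. For each $i$, set
\[
n_1=k_i,\qquad n_3=k_ia-\alpha_i/3,\qquad n_4=k_ib-\beta_i/3,
\]
and let $n_2$ be the integer nearest to $k_i\sqrt2-\gamma$. These are integers, and $0<n_1<n_2<n_3<n_4$ because $k_i>400$.

Let $y_i$ be the model function with $\alpha=\alpha_i$, $\beta=\beta_i$, $\omega_j=2\pi n_j/(\beta_i-\alpha_i)$, and $\varphi_j=-\omega_j\alpha_i$. By \eqref{close} we have $\phi\ge\varepsilon^2/2$, so its jet lies in $\mathcal O_0$ on $(\alpha_i,\beta_i)$. The function $E$ has zeros of order at least $2$ at $\alpha_i$ and $\beta_i$, so $y_i$ vanishes there to order at least $66$.

Put $\bar u:=y_i^{(64)}$ on $(\alpha_i,\beta_i)$ and $\bar u:=0$ elsewhere on $[0,1]$. Then $|\bar u|\le1$ by \eqref{bound}. Start from $x_0:=(0,0,a,b,0,0)$. Termwise integration shows that $Y=j\bar y$, where $\bar y=y_i$ on $(\alpha_i,\beta_i)$ and $j\bar y=0$ elsewhere. The terminal state is
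\[
x_1:=\Big(1,0,a,b,0,\sum_i\rho_i\Big),\qquad\rho_i:=\int_{\alpha_i}^{\beta_i}R(t,jy_i(t))\,dt>0 .
\]

\noindent\textbf{Step 3: Uniqueness.}
Let $u$ steer $x_0$ to $x_1$, and write $Y=jy$. The duration is $1$ because $\dot\tau=1$. Since $z_1(1)=0$, we have $(t,jy)\in\mathcal O$ exactly when $Q(t,jy)\ne0$, and the functions \eqref{pos} vanish at these times. Also $Q=0$ at $t=0$ and $t=1$.

On a component $(t_0,t_1)$ of $\{Q\ne0\}$, Lemma~\ref{lem:jets}(b) shows that $y$ is one model function. If $E$ were positive at $t_0$ or $t_1$, the jet there would lie in $\mathcal O$, contrary to $Q=0$. Hence $E(t_0)=E(t_1)=0$. All the summands of $E$ are nonnegative. So $\{t_0,t_1\}=\{\alpha,\beta\}$, and each cosine equals $1$ at both points. Consequently $n_1,\ldots,n_4$ are integers, and $\varphi_j\equiv-\omega_j\alpha$ modulo $2\pi$.

Suppose that $\phi>0$ on this component. Since $(1+|n_1|)^2\le2(1+n_1^2)$, we get
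\[
(1+|n_1|)\,|n_1\sqrt2-\gamma-n_2|<\varepsilon .
\]
Together with the vanishing of \eqref{pos}, this shows that $(n_1,\alpha,\beta)$ is accepted, so it equals some $(k_i,\alpha_i,\beta_i)$. The same relations determine $n_2,n_3,n_4$. Thus the component is $(\alpha_i,\beta_i)$, and $y=y_i$ on it.

By \eqref{signs}, $R<0$ on every other component, and $R=-y^{2\nu}$ where $Q=0$. Therefore $z_2(1)\le\sum_i\rho_i$. Equality holds only if all the intervals $(\alpha_i,\beta_i)$ occur with $y=y_i$, no other component occurs, and $y=0$ a.e.\ elsewhere. Hence $y=\bar y$ and $u=\bar u$.

\smallskip\noindent\textbf{Step 4: The discontinuities.}
Outside $K$, the control $\bar u$ is continuous, and it is analytic except at the locally finite set of endpoints $\alpha_i,\beta_i$. It remains to prove $K\subset\Disc(\bar u)$. On $[\alpha_i,\beta_i]$ the control is continuous and vanishes at the ends. So it suffices to show that $\max_{[\alpha_i,\beta_i]}|\bar u|$ cannot tend to zero along a sequence of distinct indices $i$.

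Along such a sequence $k_i\to\infty$, and hence $\Omega\to\infty$. Passing to a subsequence, let $\omega/\Omega\to\hat\omega$, where $\|\hat\omega\|=1$. Since $\Omega(\beta_i-\alpha_i)\ge2\pi$, the time $\alpha_i+\varsigma/\Omega$ lies in $[\alpha_i,\beta_i]$ for $\varsigma\in[0,2\pi]$. The polynomials $p_\theta$ have bounded coefficients and vanish at $\alpha_i$. Hence, uniformly on $[0,2\pi]$,
\[
\bar u(\alpha_i+\varsigma/\Omega)\longrightarrow\kappa\,\frac{d^{64}}{d\varsigma^{64}}\Big(\sum_{j=1}^4(1-\cos\hat\omega_j\varsigma)\Big)^{33}.
\]
The function being differentiated is analytic, bounded on $\R$, and not constant. It is therefore not a polynomial, and the limit is not identically zero on $[0,2\pi]$. This completes the proof.
\end{proof}

Combining the positive and negative results gives an exact description.

\begin{corollary}\label{cor}
A closed set $K\subset[0,1]$ equals $\Disc(\bar u)$ for the unique optimal control $\bar u$ of some problem $(P)$ on $[0,1]$ satisfying {\rm(H1)--(H3)} if and only if $K$ is nowhere dense.
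\end{corollary}

\begin{proof}
Necessity follows from Theorem~\ref{thm:dense}. For sufficiency, take the system of Theorem~\ref{thm:scalar} with $A=I$, $h=0$, $\ell=0$, $\varphi(x)=\|x-x_1\|^2$, and $C=\{w\mid w_1\ge0\}$. The constraint is never active because $\dot\tau=1$, and only $\bar u$ has zero cost.
\end{proof}

\section{Examples}\label{sec:ex}

The first example shows how far the a priori hypotheses discussed in Section~\ref{sec:intro} can be from holding.

\begin{example}
Given $\delta\in(0,1)$, let $K\ni0,1$ be a Cantor set of measure greater than $1-\delta$, and apply Theorem~\ref{thm:main}. Every representative of the unique optimal control is discontinuous on $K$, so none is Riemann integrable. An open interval on which the control has bounded variation contains only countably many essential discontinuities. It therefore misses the perfect set $K$. An open interval on which the active index set is a.e.\ constant also misses $K$, provided that $K$ has positive measure near each of its points, as the usual fat Cantor sets do; this follows from (ii). So the hypotheses cannot be recovered by subdividing the horizon: the open intervals on which either of them holds cover a set of measure less than $\delta$.
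\end{example}

The second example shows that a quadratic cost can take the place of the contact.

\begin{example}
With the notation of \eqref{block}, consider the system $\dot X=v$ with the box constraints $v\in[-2,2]^{24}$, $\lambda\in[0,1]^{88}$, and $r_{\mu\nu}\in[0,2\Lambda]$. Minimize the indefinite quadratic functional
\[
\int_0^1\Big[\sum_\mu\lambda_\mu(1-\lambda_\mu)+\Big(1-\sum_\mu\lambda_\mu\Big)^2+\sum_{\mu,\nu}\big(\psi_{\mu\nu}(X,v)-\Lambda(1-\lambda_\mu)+r_{\mu\nu}\big)^2\Big]dt .
\]
The integrand is nonnegative. For $X\in[-4,4]^{24}$ it can vanish exactly when $\lambda$ is the unit vector of a polyhedron containing $(X,v)$, and then $r$ is determined. Let $K\ni0,1$ be closed, and take $X(0)$ from Proposition~\ref{prop:incl} for the even intervals of a chain cover for $K$, with small $\delta_i$. As in Theorem~\ref{thm:main}, this autonomous linear-quadratic problem has a unique optimal control, which is essentially discontinuous on $\partial K$.
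\end{example}

\section{Concluding Remarks}\label{sec:concl}

Under (H1)--(H3), a solvable implicit sweeping control problem has an optimal control that is analytic outside a closed nowhere dense set. This bound on the size of the exceptional set cannot be improved, either for linear data over a polyhedral cone or for polynomial systems with one affine control. Optimality conditions intended for all minimizers in these classes therefore cannot presuppose bounded variation, countably many switchings, or continuity almost everywhere.

Our constructions use specially chosen real initial states, large dimensions, and costs that are not strictly convex in the control. We make no claim of stability under perturbations, and there is no conflict with the generic result of \cite{BS}. We leave open the least dimension in which uncountably many discontinuities can be forced, whether one face suffices when the data are linear, and whether the control in Theorem~\ref{thm:scalar} can be made bang-bang.

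\end{document}
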